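\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Duality for monotropic robust sums:\\ an excluded minor theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Rockafellar's monotropic duality theorem, a proper finite sum of closed convex functions of linear forms has no duality gap, and no qualification condition is needed. This fails for infinite sums. We show that the failure is governed by the matroid of the linear forms. If this matroid excludes some line $U_{2,k}$ as a minor, then every proper robust sum of countably many non-negative such functions has zero duality gap with its optimistic dual, under each linear perturbation for which the dual is feasible. A minor-closed class of matroids has this property if and only if it excludes some $U_{2,k}$. For semi-infinite problems, and for infinite horizon problems with finite dimensional state, a single infinite minor is the only obstruction. In particular, feasible flow problems with non-negative convex costs in locally finite networks with arbitrary gains have no duality gap, without any boundedness, interiority, closedness or transversality assumption.
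\end{abstract}

\textbf{Keywords} \ Robust sum $\cdot$ Monotropic programming $\cdot$ Zero duality gap $\cdot$ Farkas' lemma $\cdot$ Matroid minors $\cdot$ Infinite networks

\textbf{Mathematics Subject Classification} \ 90C46 $\cdot$ 49N15 $\cdot$ 90C35 $\cdot$ 05B35

\section{Introduction}

Let $X=\R^{D}$, with $D$ finite or countable, carry the product topology, so that its dual $X^{*}=\R^{(D)}$ consists of the finitely supported vectors. Given a countable family $A=(a_i)_{i\in I}$ in $X^{*}$ and non-negative, proper, lower semicontinuous (lsc) convex functions $g_i:\R\to\R\cup\{+\infty\}$, we study the problem
\[
(\mathrm{RP})\qquad \inf_{x\in X}\ \sup_{J\in\mathcal F(I)}\ \sum_{i\in J}g_i(\langle a_i,x\rangle),
\]
where $\mathcal F(I)$ is the set of non-empty finite subsets of $I$. Its objective is a \textit{robust sum} in the sense of Dinh, Goberna and Volle \cite{DGV}. Their \textit{optimistic dual} uses finitely many summands at a time. It has the same value as $(\mathrm{RP})$ exactly when the infimum and the supremum above can be interchanged.

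A first example is the minimum cost flow problem in a locally finite network with gains, where one unit entering the arc $j$ leaves it as $\gamma_j$ units. The summands are the costs of the arcs and the indicator functions of the balance equations at the nodes. Each variable occurs in at most two equations. Infinite horizon models of inventories with losses, or of cash management with interest, have this form.

A second example is the search for a best approximate solution of an inconsistent system of difference constraints $x_u-x_v\le b_{uv}$ on a countable digraph. Following \cite{DGV}, one minimizes the robust sum of the functions $\max\{x_u-x_v-b_{uv},0\}^{p}$.

The third example looks as harmless as the other two:
\begin{equation}\label{ex3}
\begin{array}{ll}
\min & x_0\\
\text{s.t.} & x_0+x_1-x_2=1,\\
& x_n-2x_{n+1}+x_{n+2}=0,\quad n\ge1,\\
& x_n\ge 0,\quad n\ge0 .
\end{array}
\end{equation}
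A non-negative arithmetic progression cannot decrease, so the optimal value is $1$. However, any finitely many of the constraints are satisfied by $x_0=0$ and $x_n=\max\{m-n,0\}$, $n\geq 1$, if $m$ is large. The dual value is therefore $0$. This is a staircase version of the classical semi-infinite duality gap \cite{DK}.

The aim of this paper is to find the property of $A$ that separates the first two examples from the third. When $I$ is finite, Rockafellar's monotropic duality theorem \cite{Roc} excludes a gap for every $A$. When $I$ is infinite, the answer depends on the minors of the matroid of $A$, that is, on its pattern of linear dependences. Recall that $U_{2,k}$ is the matroid of $k$ pairwise independent vectors in a plane. We prove that \textit{if some $U_{2,k}$ is not a minor of $A$, then Rockafellar's theorem holds for all proper robust sums built on $A$} (Theorem \ref{main}). Among minor-closed conditions on the finite subfamilies of $A$, this one is also necessary (Theorem \ref{classes}). For a single family of finite width, a notion which covers semi-infinite and staircase problems, we obtain a characterization by one infinite minor (Theorem \ref{width}).

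The known duality theorems for infinite sums involve the functions $g_i$ as well as $A$. In \cite{DGV}, and earlier in \cite{LN}, duality is characterized by $\varepsilon$-subdifferential formulas or by conditions on the epigraphs of the conjugates. Infinite monotropic programs are studied by Luc and Volle \cite{LV}, who characterize strong duality and also consider finitely supported dual variables, and by Ghate \cite{Gh}, who gives conditions under which duality for finite truncations passes to the limit. Closedness criteria for infinite systems of interval constraints can be found in \cite{DGV2}. Work on infinite linear programs and networks relies on bounds for the variables, on transversality conditions, or on special features such as acyclicity and pure supply \cite{RSB,RSE,SR}.

The closest combinatorial result is due to Bowler and Jo\'o \cite[Section 5]{BJ}. They prove that each element of a finitary \textit{binary} oriented matroid lies in a positive circuit or in a positive cocircuit, and they record Kaspar's counterexample on an infinite line. Their result is a homogeneous statement for $k=4$, where compactness is available because all elementary vectors can be scaled to have entries $0,\pm1$. For larger $k$, and already for networks with gains, the ratio of two fixed entries of an elementary vector can be unbounded. We replace compactness by a maximum principle (Lemma \ref{maxp}). To pass from cones to convex functions we use Rockafellar's idea of conformal decomposition into elementary vectors, with a Choquet integral in place of a finite sum.

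The paper is organized as follows. Section 2 introduces the relevant minors, which we call pencils. Section 3 describes the dual pair of problems. Section 4 proves Farkas' lemma and identifies the extreme rays of the solution cones. Section 5 contains the main results. Section 6 extends them to separable Fr\'echet spaces, and Section 7 returns to the three examples.

\section{Some rules for pencils}

In this section $A=(a_i)_{i\in I}$ is a finite or countable family in any real vector space. For $Z\subset I$ we put $[Z]:=\operatorname{span}\{a_i:i\in Z\}$. The algebraic dual of a vector space $E$ is $E^{\#}$. We write $I_n\uparrow I$ for an increasing sequence of finite sets with union $I$. We fix a non-principal ultrafilter $\mathcal U$ on $\N$, and \textit{for almost all $n$} means for all $n$ in some member of $\mathcal U$.

\begin{definition}
Let $T,Z\subset I$ and $r\ge2$. We say that $T$ is an \textit{$r$-pencil modulo $Z$} if the classes modulo $[Z]$ of the vectors $a_i$, $i\in T$, are non-zero, are pairwise linearly independent, and span a space of dimension at most $r$. A \textit{pencil} is a $2$-pencil modulo some $Z$. An \textit{asymptotic pencil} is an infinite set all of whose finite subsets are pencils.
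\end{definition}

A finite pencil is a pencil modulo a finite set. Thus a pencil with $k\ge2$ elements is the same thing as a $U_{2,k}$-minor of the matroid of a finite subfamily of $A$ (see \cite{Ox} for matroid terminology). Every infinite pencil is an asymptotic pencil. If the pencils of $A$ have bounded size, then $A$ has no asymptotic pencil.

By a \textit{minor} of $A$ we mean the family of the classes modulo $[Z]$ of the vectors $\lambda_ia_i$, $i\in I'$, where $Z,I'\subset I$ and $\lambda_i\neq0$. Each pencil of a minor is a pencil of $A$. So the absence of asymptotic pencils passes to minors.

\begin{lemma}\label{rank}
Let $T\subset I$ be infinite, $r\geq 2$, and $Z_n\subset I$ for $n\in\N$. Assume that each finite subset of $T$ is an $r$-pencil modulo $Z_n$ for almost all $n$. Then $A$ has an asymptotic pencil. If $Z_n$ does not depend on $n$, then $A$ has an infinite pencil.
\end{lemma}

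\begin{proof}
We use induction on $r$, the case $r=2$ being clear. Let $r>2$ and fix $t\in T$. Call $i,j\in T\setminus\{t\}$ equivalent if $[Z_n\cup\{t,i\}]=[Z_n\cup\{t,j\}]$ for almost all $n$. If some class is infinite, each of its finite subsets is a $2$-pencil modulo $Z_n$ for almost all $n$. Otherwise a set of representatives of the classes is infinite, and each of its finite subsets is an $(r-1)$-pencil modulo $Z_n\cup\{t\}$ for almost all $n$. In both cases the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{ext}
If $A$ has no asymptotic pencil, the same is true after adding finitely many arbitrary vectors to $A$.
\end{lemma}

\begin{proof}
It suffices to add one vector $a_0$, where $0\notin I$. Let $T$ be an asymptotic pencil of the enlarged family. We may assume that $0\notin T$. Take $T_n\uparrow T$, with $T_n$ a $2$-pencil modulo $Z_n$. Then $T_n$ is a $3$-pencil modulo $Z_n\setminus\{0\}$, and Lemma \ref{rank} gives an asymptotic pencil of $A$.
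\end{proof}

The next lemma is the basic tool of the paper. Given $I_n\uparrow I$ and $q\in[I_1]$, consider the polyhedra
\begin{equation}\label{Pn}
P_n:=\{\xi\in[I_n]^{\#}:\ \xi(q)=1,\ \xi(a_i)\ge0\ \ \forall i\in I_n\}.
\end{equation}
They contain no line, so they have vertices whenever they are non-empty.

\begin{lemma}[Maximum principle]\label{maxp}
Assume that $A$ has no asymptotic pencil and that $a_m\notin\R q$ for some $m\in I_1$. Let $\xi_n$ be a vertex of $P_n$, and assume that, for each $i\in I$, $\xi_n(a_i)>0$ for almost all $n$. Then there exist an index $j\in I$, independent of $n$, and forms $\eta_n\in[I_n]^{\#}$ such that, for each $i\in I$,
\begin{equation}\label{mp}
\eta_n(q)=0,\qquad \eta_n(a_j)=\xi_n(a_j),\qquad |\eta_n(a_i)|\le\xi_n(a_i)
\end{equation}
for almost all $n$.
\end{lemma}

\begin{proof}
Since $\xi_n$ is a vertex, there is $B_n\subset I_n$ such that $\xi_n$ vanishes on $[B_n]$, and such that $q$ and the vectors $a_i$, $i\in B_n$, form a basis of $[I_n]$. In this basis $a_m$ has a non-zero coordinate at some $l_n\in B_n$. Let $\zeta_n$ be the corresponding coordinate form and $Z_n:=B_n\setminus\{l_n\}$. Then $\zeta_n(q)=0$, and both $\xi_n$ and $\zeta_n$ vanish on $[Z_n]$, which has codimension $2$ in $[I_n]$. Whenever $\xi_n(a_i)>0$, put
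\[
\rho_n(i):=|\zeta_n(a_i)|/\xi_n(a_i).
\]

We claim that there is $j\in I$ such that, for each $i\in I$, $\rho_n(i)\le\rho_n(j)$ for almost all $n$. Otherwise, as $\mathcal U$ is an ultrafilter, we can choose $i_1,i_2,\dots$ so that, for each $k$, $\rho_n(i_k)<\rho_n(i_{k+1})$ for almost all $n$. Given $k$, there is then an $n$ with $\rho_n(i_1)<\dots<\rho_n(i_k)$. Vectors that are proportional modulo $[Z_n]$ have the same value of $\rho_n$. Hence $\{i_1,\dots,i_k\}$ is a pencil with $k$ elements, and $\{i_1,i_2,\dots\}$ is an asymptotic pencil. This proves the claim.

For almost all $n$ we have $\rho_n(j)\ge\rho_n(m)>0$, and $\eta_n:=\bigl(\xi_n(a_j)/\zeta_n(a_j)\bigr)\zeta_n$ satisfies \eqref{mp}.
\end{proof}

We say that $A$ has \textit{finite width} if there are $d\in\N$ and $I_n\uparrow I$ such that
\[
\dim\bigl([I_n]\cap[I\setminus I_n]\bigr)\le d,\quad\forall n\in\N .
\]
This holds if $A$ spans a finite dimensional space. It also holds for staircase problems, in which the $a_i$ are grouped in finite periods and at most $d$ variables occur both up to and after any given period.

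\begin{lemma}\label{fw}
A family of finite width which has an asymptotic pencil has an infinite pencil.
\end{lemma}

\begin{proof}
Let $T$ be an asymptotic pencil, and let $T\cap I_n$ be a $2$-pencil modulo $Z_n$. Let $Z$ be the set of indices that belong to $Z_n$ for almost all $n$. Each finite subset of $Z$ lies in almost all $Z_n$. So the vectors $a_i$, $i\in T$, are non-zero and pairwise independent modulo $[Z]$. Given $m$, choose $n\ge m$ with $Z_n\cap I_m=Z\cap I_m$. Then
\[
[Z_n]\cap[I_m]\subset[Z]+\bigl([I_m]\cap[I\setminus I_m]\bigr).
\]
The space $[T\cap I_m]$ has dimension at most $2$ modulo the left-hand side, hence at most $d+2$ modulo $[Z]$. Thus $T$ is a $(d+2)$-pencil modulo $Z$, and Lemma \ref{rank} applies.
\end{proof}

\section{Weak duality}

From now on, except in Section 6, $X=\R^{D}$ and $A$ is a countable family in $X^{*}$. Note that every linear form on a subspace of $X^{*}$ is the evaluation at some point of $X$. We write $\pm A:=\{a_i,-a_i:i\in I\}$, and $\cone S$ for the convex cone generated by $S\cup\{0\}$. The set of proper lsc convex functions on $\R$ is $\Gamma(\R)$, and $h^{*}$ is the Fenchel conjugate of $h$.

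Given non-negative functions $g_i\in\Gamma(\R)$, we put
\[
f_J(x):=\sum_{i\in J}g_i(\langle a_i,x\rangle),\qquad f:=\sup_{J\in\mathcal F(I)}f_J .
\]
We call $(g_i)_{i\in I}$ \textit{admissible} if the $g_i$ are non-negative members of $\Gamma(\R)$ and $f$ is proper. The conjugate of $g_i(\langle a_i,\cdot\rangle)$ at $z^{*}$ is $\inf\{g_i^{*}(y):ya_i=z^{*}\}$. Hence the dual pair of \cite{DGV} at $x^{*}\in X^{*}$ becomes
\begin{align*}
(\mathrm{RP}_{x^{*}})\quad&\inf_{x\in X}\ \{f(x)-\langle x^{*},x\rangle\},\\
(\mathrm{RD}_{x^{*}})\quad&\sup\Bigl\{-\sum_{i\in J}g_i^{*}(y_i):\ J\in\mathcal F(I),\ y\in\R^{J},\ \sum_{i\in J}y_ia_i=x^{*}\Bigr\}.
\end{align*}
The subscript is omitted when $x^{*}=0$. We have $\inf(\mathrm{RP}_{x^{*}})=-f^{*}(x^{*})$, and we put $\varphi(x^{*}):=-\sup(\mathrm{RD}_{x^{*}})$. There is \textit{zero duality gap} at $x^{*}$ if $f^{*}(x^{*})=\varphi(x^{*})$, and \textit{stable zero duality gap} if this holds at every $x^{*}$. The dual is \textit{feasible} if $\varphi(x^{*})<+\infty$. It is always feasible at $0$, because $g_i^{*}(0)\le0$.

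Rockafellar's theorem \cite[Section 11D]{Roc} reads as follows. If $J$ is finite, $V$ is a subspace of $\R^{J}$, $h_i\in\Gamma(\R)$, and $\sum_{i\in J}h_i(v_i)<+\infty$ for some $v\in V$, then
\begin{equation}\label{rock}
\inf_{v\in V}\sum_{i\in J}h_i(v_i)=\sup_{y\in V^{\perp}}\Bigl(-\sum_{i\in J}h_i^{*}(y_i)\Bigr).
\end{equation}

\begin{proposition}[Weak duality]\label{weak}
For admissible $(g_i)$ and each $x^{*}\in X^{*}$,
\[
\sup(\mathrm{RD}_{x^{*}})=\sup_{J\in\mathcal F(I)}\ \inf_X\,(f_J-x^{*})\le\inf(\mathrm{RP}_{x^{*}}).
\]
\end{proposition}

\begin{proof}
The inequality follows from $f_J\le f$. We check the equality for each fixed $J$. If $x^{*}\notin[J]$, then no $y\in\R^{J}$ is feasible and $f_J-x^{*}$ is unbounded below. If $x^{*}=\sum_{i\in J}\bar y_ia_i$, apply \eqref{rock} to $V=\{(\langle a_i,x\rangle)_{i\in J}:x\in X\}$ and $h_i(t)=g_i(t)-\bar y_it$.
\end{proof}

Replacing $g_i$ by $g_i(\cdot+\langle a_i,\bar x\rangle)$ subtracts $\langle\cdot,\bar x\rangle$ from both $f^{*}$ and $\varphi$. So we may assume $f(0)<+\infty$ when convenient. We may also change the sign of any $a_i$, reflecting $g_i$ accordingly.

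\section{Strong duality for homogeneous systems}

When the $g_i$ are indicator functions of cones, duality with dual attainment amounts to Farkas' lemma.

\begin{proposition}[Farkas' lemma]\label{farkas}
Assume that $A$ has no asymptotic pencil. Let $S\subset\pm A$ and $p\in X^{*}\setminus\cone S$. Then there is $x\in X$ such that $\langle p,x\rangle=-1$ and $\langle s,x\rangle\ge0$ for all $s\in S$.
\end{proposition}

\begin{proof}
We may assume that $p\in[I]$, since otherwise $x$ can be chosen to vanish on $[I]$. By Zorn's lemma we may also assume that $S$ is maximal among the subsets of $\pm A$ such that $p\notin K:=\cone S$. Then, for each $s\in\pm A\setminus S$, there is $\lambda>0$ with $p-\lambda s\in K$. This cannot hold for both $s$ and $-s$, because $K$ is convex and $p\notin K$. After changing signs we therefore have $a_i\in S$ for all $i$.

Put $Z:=\{i\in I:-a_i\in S\}$ and $I':=I\setminus Z$, so that $K=[Z]+\cone\{a_i:i\in I'\}$. For $i\in I'$ choose $\lambda_i>0$ with $p+\lambda_ia_i\in K$. In $E:=[I]/[Z]$, let $q$ be the class of $-p$ and $b_i$ the class of $\lambda_ia_i$. The minor $(b_i)_{i\in I'}$ spans $E$, we have $-q\notin\cone\{b_i:i\in I'\}$, and
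\begin{equation}\label{leon}
b_i=q+\sum_{l\in I'}\beta_{il}b_l,\quad\forall i\in I',
\end{equation}
where $\beta_{il}\ge0$ and each sum has finitely many non-zero terms.

Suppose that $\dim E\ge2$. Pick $m$ with $b_m\notin\R q$, and take $I_n\uparrow I'$ such that $m\in I_1$ and $q\in\operatorname{span}\{b_i:i\in I_1\}$. By the finite Farkas lemma, the polyhedra \eqref{Pn} associated with $(b_i)$ are non-empty. Let $\xi_n$ be a vertex of $P_n$. By \eqref{leon}, for each $i$ we have $\xi_n(b_i)\ge1$ when $n$ is large. Let $j$ and $\eta_n$ be given by Lemma \ref{maxp}. For almost all $n$,
\[
\xi_n(b_j)=\eta_n(b_j)=\sum_l\beta_{jl}\eta_n(b_l)\le\sum_l\beta_{jl}\xi_n(b_l)=\xi_n(b_j)-1,
\]
which is absurd.

Thus $E=\R q$ with $q\ne0$, and each $b_i$ is a non-negative multiple of $q$. The form on $E$ that maps $q$ to $1$ provides the required $x$.
\end{proof}

We now consider the cone
\begin{equation}\label{C}
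C(A):=\{v\in[I]^{\#}:\ v(a_i)\ge0\ \ \forall i\in I\}.
\end{equation}
The map $v\mapsto(v(a_i))_{i\in I}$ identifies it with a closed convex cone in $\R_+^{I}$. A non-zero form $v\in[I]^{\#}$ is called \textit{elementary} if $\ker v=[Z]$ for some $Z\subset I$. For finite families the extreme rays of $C(A)$ are spanned by elementary forms. This is false for the infinite pencil $a_i=(1,1/i)$, $i\ge1$, as the form $(0,1)$ shows.

\begin{lemma}\label{extreme}
If $A$ has no asymptotic pencil, then each form $c$ that spans an extreme ray of $C(A)$ is elementary.
\end{lemma}

\begin{proof}
Let $Z:=\{i:c(a_i)=0\}$. Passing to the minor formed by the classes of $a_i/c(a_i)$, $i\notin Z$, modulo $[Z]$, we may assume that $c(a_i)=1$ for all $i$. We must then show that $\dim[I]=1$. If $|v(a_i)|\le1$ for all $i$, then $(c\pm v)/2\in C(A)$. So, by extremality,
\begin{equation}\label{liou}
v\in[I]^{\#}\ \text{ and }\ \sup_{i\in I}|v(a_i)|<+\infty\quad\Longrightarrow\quad v\in\R c .
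\end{equation}

Suppose that $\dim[I]\ge2$. Label $I$ by positive integers so that $a_1$ and $a_2$ are independent. Take $I_n\uparrow I$ with $1,2\in I_1$, and define $P_n$ by \eqref{Pn} with $q=a_1$. The restriction of $c$ to $[I_n]$ lies in $P_n$. It is therefore a convex combination of vertices plus a recession direction. This gives a probability $\mu_n$ on the vertices of $P_n$ such that
\begin{equation}\label{dom}
\sum_{\xi}\mu_n(\xi)\,\xi(a_l)\le1,\quad\forall l\in I_n .
\end{equation}

We first show that $\mu_n$ concentrates near $c$. Fix $i\in I$, $\varepsilon>0$ and $\sigma\in\{-1,1\}$. For large $n$ let $W_n$ be the set of vertices with $\sigma(\xi(a_i)-1)\ge\varepsilon$, and let $v_n:=\sum_{\xi\in W_n}\mu_n(\xi)\xi$. By \eqref{dom}, $0\le v_n(a_l)\le1$ for $l\in I_n$. So the pointwise limit $\lim_{\mathcal U}v_n$ exists on $[I]$, and by \eqref{liou} it is a multiple of $c$. Hence
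\[
\varepsilon\lim_{\mathcal U}\mu_n(W_n)\le\lim_{\mathcal U}\sigma v_n(a_i-a_1)=0 .
\]
It follows that the $\mu_n$-mean of $\sum_{i\in I_n}2^{-i}\min\{1,|\xi(a_i)-1|\}$ tends to $0$ along $\mathcal U$. If $\xi_n$ is a vertex that minimizes this sum, then $\lim_{\mathcal U}\xi_n(a_i)=1$ for each $i$.

Now apply Lemma \ref{maxp} to these vertices. By \eqref{mp}, the limit $\eta:=\lim_{\mathcal U}\eta_n$ exists on $[I]$ and satisfies $\eta(a_1)=0$, $\eta(a_j)=1$, and $|\eta(a_i)|\le1$ for all $i$. This contradicts \eqref{liou}.
\end{proof}

The next lemma passes from the extreme rays to the whole cone. It uses Choquet's method of caps and three standard facts. Each point of a metrizable compact convex set in a locally convex space is the barycenter of a Borel probability carried by the extreme points \cite[Section 3]{Ph}. A continuous map between Polish spaces has a universally measurable right inverse on its range \cite[Theorems 18.1 and 21.10]{Ke}. Borel probabilities on Polish spaces are tight \cite[Theorem 17.11]{Ke}.

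\begin{lemma}\label{choquet}
Let $F$ be a countable set, $C\subset\R_+^{F}$ a closed convex cone, $K$ a non-empty closed convex cone in a separable Fr\'echet space $Y$, and $\pi:Y\to\R^{F}$ a continuous linear map. Assume that $\pi(K)$ contains the extreme rays of $C$. Then for each $w\in C$ there is a sequence $(y^k)$ in $K$ such that $0\le\pi y^k\le w$ and $\pi y^k\to w$.
\end{lemma}

\begin{proof}
Choose $\theta_i>0$ such that $\ell(v):=\sum_{i\in F}\theta_iv_i$ satisfies $\ell(w)\le1$. The set $\Omega:=\{v\in C:\ell(v)\le1\}$ is compact, convex and metrizable. A non-zero extreme point $v$ of $\Omega$ has $\ell(v)=1$. If $v=v'+v''$ with $v',v''\in C\setminus\{0\}$, then $v$ is a proper convex combination of $v'/\ell(v')$ and $v''/\ell(v'')$, and so $v'\in\R v$. Thus all extreme points of $\Omega$ lie in $\pi(K)$.

Let $\mu$ be a probability on these extreme points with barycenter $w$. The image of $\mu$ under a measurable right inverse of $\pi|_K$ is tight. So for each $k\geq 1$ there is a compact set $K_k\subset K$ such that $B_k:=\Omega\cap\pi(K_k)$ satisfies $\mu(B_k)\ge1-1/k$. We may replace $K_k$ by the closed convex hull of $K_k\cup\{0\}$, which is compact because $Y$ is a Fr\'echet space. Then $B_k$ is compact, convex and contains $0$, so
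\[
v^k:=\int_{B_k}v\,d\mu(v)\in B_k\subset\pi(K).
\]
Finally, $v^k\ge0$ and $0\le w_i-v_i^k\le1/(k\theta_i)$ for all $i\in F$.
\end{proof}

\begin{remark}
Assume that $A$ has no asymptotic pencil and that $-a_j\notin\cone\{a_i:i\in I\}$. Proposition \ref{farkas} gives $w\in C(A)$ with $w(a_j)>0$. By the above integral representation and Lemma \ref{extreme}, some elementary form in $C(A)$ is positive at $a_j$. So the alternative of \cite[Lemma 5.2]{BJ} holds for every countable real-represented oriented matroid that excludes some $U_{2,k}$.
\end{remark}

\section{Zero duality gap}

Approximate solutions of the finite subproblems may go to infinity in some coordinates. The next lemma replaces them by points which have the same limits and never overshoot these limits.

\begin{lemma}[Truncation]\label{trunc}
Assume that $A$ has no asymptotic pencil. Let $(x^n)$ be a sequence in $X$ such that $\langle a_i,x^n\rangle\to w_i\in[-\infty,+\infty]$ for each $i\in I$. Then there is a sequence $(z^k)$ in $X$ such that, for each $i\in I$,
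\begin{equation}\label{conf}
\langle a_i,z^k\rangle\ \text{ lies between $0$ and $w_i$ for all $k$, and }\ \langle a_i,z^k\rangle\to w_i .
\end{equation}
\end{lemma}

\begin{proof}
After changing signs we have $w\ge0$. Put
\[
F:=\{i:w_i<+\infty\},\qquad L:=I\setminus F,\qquad Q:=\cone\{a_l:l\in L\},
\]
and $K:=\{x\in X:\langle a_l,x\rangle\ge0\ \forall l\in L\}$. Along $(x^n)$, each element of $[F]$ has a finite limit, whereas each non-trivial non-negative combination of the $a_l$, $l\in L$, tends to $+\infty$. Consequently
\begin{equation}\label{acyc}
Q\cap[F]=\{0\},\qquad -a_l\notin[F]+Q,\quad\forall l\in L .
\end{equation}
By Proposition \ref{farkas}, for each $l\in L$ there is $u^l\in K$ that vanishes on $[F]$ and satisfies $\langle a_l,u^l\rangle=1$.

Let $C$ be the cone \eqref{C} of the subfamily $(a_i)_{i\in F}$. It contains $(w_i)_{i\in F}$. Put $\pi x:=(\langle a_i,x\rangle)_{i\in F}$. By Lemma \ref{extreme}, an extreme ray of $C$ is spanned by a form $c$ with $\ker c=[Z]$ and $c(a_j)=1$, for some $Z\subset F$ and $j\in F$. By \eqref{acyc}, $-a_j\notin[Z]+Q$. Proposition \ref{farkas} now gives $x\in K$ that vanishes on $[Z]$ and satisfies $\langle a_j,x\rangle=1$. This means that $\pi x=c$.

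Hence Lemma \ref{choquet} provides points $y^k\in K$ that satisfy \eqref{conf} for all $i\in F$. With $L_k\uparrow L$, the points $z^k:=y^k+k\sum_{l\in L_k}u^l$ satisfy \eqref{conf} for all $i\in I$.
\end{proof}

We extend each $g_i$ to $[-\infty,+\infty]$ by $g_i(\pm\infty):=\lim_{t\to\pm\infty}g_i(t)$. These limits exist by convexity, and the extension is lsc.

\begin{lemma}\label{dct}
If $f(0)<+\infty$, $\sum_{i\in I}g_i(w_i)<+\infty$, and \eqref{conf} holds for all $i\in I$, then $f(z^k)\to\sum_{i\in I}g_i(w_i)$.
\end{lemma}

\begin{proof}
On the closed interval between $0$ and $w_i$, the function $g_i$ is continuous and bounded by $g_i(0)+g_i(w_i)$. These bounds are summable, so the dominated convergence theorem applies.
\end{proof}

\begin{lemma}\label{feas}
Assume that $A$ has no asymptotic pencil and that $(g_i)$ is admissible. If $\varphi(x^{*})<+\infty$, then $f^{*}(x^{*})=\varphi(x^{*})$.
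\end{lemma}

\begin{proof}
We may assume that $f(0)<+\infty$. First let $x^{*}=0$, and put $\alpha:=\sup_J\inf_Xf_J\in[0,f(0)]$. Take $I_n\uparrow I$ and $x^n\in X$ with $f_{I_n}(x^n)\le\alpha+1/n$. Along a subsequence, $\langle a_i,x^n\rangle\to w_i\in[-\infty,+\infty]$ for all $i$. For each $J\in\mathcal F(I)$,
\[
\sum_{i\in J}g_i(w_i)\le\liminf_n f_J(x^n)\le\alpha ,
\]
where $n$ runs through the subsequence. By Lemmas \ref{trunc} and \ref{dct}, $\inf_Xf\le\sum_{i\in I}g_i(w_i)\le\alpha$. Proposition \ref{weak} gives $f^{*}(0)=\varphi(0)$.

In general, write $x^{*}=\sum_{i\in J_0}y_ia_i$ with $\gamma:=\sum_{i\in J_0}g_i^{*}(y_i)$ finite. For $i\in J_0$, replace $g_i(t)$ by $g_i(t)-y_it+g_i^{*}(y_i)\ge0$. The new family is admissible. Its robust sum is $f-x^{*}+\gamma$, and its partial sum over $J\supset J_0$ is $f_J-x^{*}+\gamma$. Since partial sums increase with $J$, the first case gives $\inf_X(f-x^{*})=\sup_J\inf_X(f_J-x^{*})$.
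\end{proof}

\begin{lemma}\label{infeas}
Under the same assumptions on $A$ and $(g_i)$, if $\varphi(x^{*})=+\infty$, then $f^{*}(sx^{*})=+\infty$ for all $s>1$.
\end{lemma}

\begin{proof}
The set $D_i:=\dom g_i^{*}$ is an interval containing $0$. Its support function $h_i\in\Gamma(\R)$ is non-negative, $h_i^{*}$ is the indicator function of $\overline{D_i}$, and
\begin{equation}\label{rec}
g_i(t+\lambda t')\le g_i(t)+\lambda h_i(t'),\quad\forall t,t'\in\R,\ \forall\lambda>0 .
\end{equation}
Add to $A$ the vector $a_0:=x^{*}$, where $0\notin I$, and put $h_0(t):=s\max\{1-t,0\}$. Then $h_0^{*}(y)=y$ on $[-s,0]$, and $h_0^{*}=+\infty$ elsewhere. The robust sum associated with $(h_i)_{i\in I\cup\{0\}}$ is finite at the origin.

The finite objective values of its unperturbed dual are numbers $\lambda\in[0,s]$ such that $\lambda x^{*}$ is a finite sum $\sum_{i\in I}y_ia_i$ with $y_i\in\overline{D_i}$. If $\lambda>1$, then $y_i/\lambda\in D_i$ for all $i$, which contradicts $\varphi(x^{*})=+\infty$. So the dual value is at most $1<s$. By Lemmas \ref{ext} and \ref{feas}, there is $x\in X$ such that
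\[
s\,(1-\langle x^{*},x\rangle)+\sum_{i\in I}h_i(\langle a_i,x\rangle)<s .
\]
Thus $\sum_{i\in I}h_i(\langle a_i,x\rangle)<s\langle x^{*},x\rangle$. For $\bar x\in\dom f$, it follows from \eqref{rec} that $(f-sx^{*})(\bar x+\lambda x)\to-\infty$ as $\lambda\to+\infty$.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}[Zero duality gap]\label{main}
Assume that $A$ has no asymptotic pencil. This holds, in particular, if for some $k$ no finite subfamily of $A$ has a $U_{2,k}$-minor. Then, for every admissible family $(g_i)$:\newline
$(a)$ There is zero duality gap at each $x^{*}$ for which the dual is feasible. In particular, $\inf(\mathrm{RP})=\sup(\mathrm{RD})$.\newline
$(b)$ Each half-line issuing from the origin of $X^{*}$ contains at most one point with a duality gap, and
\begin{equation}\label{radial}
f^{*}(x^{*})=\lim_{s\uparrow1}\varphi(sx^{*}),\quad\forall x^{*}\in X^{*}.
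\end{equation}
$(c)$ If each $\dom g_i^{*}$ is a cone, there is stable zero duality gap.
\end{theorem}

\begin{proof}
Statement $(a)$ is Lemma \ref{feas}. If there is a gap at $x^{*}$, then $\varphi(x^{*})=+\infty$ by $(a)$. Lemma \ref{infeas} and weak duality then give $f^{*}(sx^{*})=\varphi(sx^{*})=+\infty$ for all $s>1$. This proves the first part of $(b)$. Hence, for any $x^{*}$, we have $\varphi(sx^{*})=f^{*}(sx^{*})$ for all $s<1$ close to $1$. As $f^{*}$ is convex, lsc and finite at $0$, $f^{*}(sx^{*})\to f^{*}(x^{*})$ when $s\uparrow1$. This proves \eqref{radial}.

Under the assumption in $(c)$, $\dom\varphi$ is a cone. So $\varphi(x^{*})=+\infty$ implies $f^{*}(x^{*})=+\infty$ by \eqref{radial}, and $(a)$ covers all other points.
\end{proof}

\begin{example}
Statement $(c)$ applies to indicator functions of closed intervals, and to $|t-b|^{p}$ and $\max\{t-b,0\}^{p}$ with $p>1$. In general, the exceptional point in $(b)$ cannot be avoided. For $X=\R$, $a_i=1$ and $g_i(t)=2^{-i}|t|$, $i\ge1$, the functions $f^{*}$ and $\varphi$ are the indicator functions of $[-1,1]$ and of $]-1,1[$, respectively.
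\end{example}

We call $A$ \textit{gap-free} if $(a)$, $(b)$ and $(c)$ hold for every admissible family $(g_i)$, and we turn to the converse of Theorem \ref{main}.

\begin{theorem}[Excluded minor theorem]\label{classes}
Let $\mathcal M$ be a class of finite matroids closed under isomorphisms and minors. Say that a countable family $A$, in any space $\R^{(D)}$ as above, is of class $\mathcal M$ if the matroids of its finite subfamilies belong to $\mathcal M$. The following statements are equivalent:\newline
$(i)$ $U_{2,k}\notin\mathcal M$ for some $k\geq 2$.\newline
$(ii)$ Every family of class $\mathcal M$ is gap-free.\newline
$(iii)$ $\inf(\mathrm{RP})=\sup(\mathrm{RD})$ for every family of class $\mathcal M$ and every admissible $(g_i)$.\newline
$(iv)$ $\cone S$ is $w^{*}$-closed for every family $A$ of class $\mathcal M$ and every $S\subset\pm A$.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives $[(i)\Longrightarrow(ii)]$, Proposition \ref{farkas} gives $[(i)\Longrightarrow(iv)]$, and $[(ii)\Longrightarrow(iii)]$ is obvious.

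If $(i)$ fails, then the family $a_0=(1,0)$, $a_i=(1,1/i)$, $i\ge1$, is of class $\mathcal M$. The set $\cone\{a_i:i\ge1\}$ is not closed, so $(iv)$ fails. Let $g_0(t)=\max\{t,0\}$, and let $g_i$ be the indicator function of $[1,+\infty[$ for $i\ge1$. Then $\inf_Xf=1$ and $\inf_Xf_J=0$ for all $J$, so $(iii)$ fails too.
\end{proof}

\begin{theorem}[Families of finite width]\label{width}
Let $A$ have finite width. The following statements are equivalent:\newline
$(i)$ $A$ is gap-free.\newline
$(ii)$ There is stable zero duality gap for every admissible family of indicator functions of closed intervals.\newline
$(iii)$ $\cone S$ is $w^{*}$-closed for every $S\subset\pm A$.\newline
$(iv)$ $A$ has no infinite pencil.
\end{theorem}

\begin{proof}
$[(i)\Longrightarrow(ii)]$ is a particular case of $(c)$.

$[(ii)\Longrightarrow(iii)]$ Let $g_i$ be the indicator function of the set of those $t$ that satisfy $t\ge0$ if $a_i\in S$, and $t\le0$ if $-a_i\in S$. Then $\varphi$ is the indicator function of $-\cone S$. By the bipolar theorem, $f^{*}$ is the indicator function of its $w^{*}$-closure.

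$[(iii)\Longrightarrow(iv)]$ Let $T$ be an infinite $2$-pencil modulo $Z$. In the plane $[Z\cup T]/[Z]$, the normalized classes of the $a_i$, $i\in T$, accumulate at some $u\ne0$. At most one of them lies on $\R u$. So we can choose $T'\subset T$ such that the corresponding normalized classes converge to $u$ and lie strictly on one side of $\R u$. Put $S:=\{a_i:i\in T'\}\cup\{\pm a_i:i\in Z\}$, and let $p$ represent $u$. Then $p\notin\cone S$. On the other hand, each $x$ that is non-negative on $S$ induces a linear form on the plane, and hence is non-negative at $p$. So $\cone S$ is not $w^{*}$-closed.

$[(iv)\Longrightarrow(i)]$ follows from Lemma \ref{fw} and Theorem \ref{main}.
\end{proof}

\begin{remark}
Finite width was used only in the last implication. For an arbitrary family to be gap-free, the absence of infinite pencils is therefore necessary, and the absence of asymptotic pencils is sufficient. We have not been able to decide whether these two conditions coincide for families of infinite width.
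\end{remark}

\section{Duality in separable Fr\'echet spaces}

In this section $X$ is any separable Fr\'echet space, $A$ is a countable family in $X^{*}$, and $E:=[I]$. The functions $f$ and $\varphi$ are defined as in Section 3. A linear form on $E$ need no longer come from a point of $X$. It turns out that only the elementary forms matter.

\begin{theorem}[Zero duality gap in Fr\'echet spaces]\label{frechet}
Assume that $A$ has no asymptotic pencil. The following statements are equivalent:\newline
$(i)$ For every admissible $(g_i)$, the conclusions of Theorem \ref{main} hold with $x^{*}$ restricted to $E$.\newline
$(ii)$ $\cone S$ is relatively $w^{*}$-closed in $E$ for every $S\subset\pm A$.\newline
$(iii)$ Every elementary form on $E$ is the evaluation at a point of $X$.
\end{theorem}

\begin{proof}
$[(i)\Longrightarrow(ii)]$ is proved with the indicator functions used in the proof of Theorem \ref{width}.

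$[(ii)\Longrightarrow(iii)]$ Let $\ker v=[Z]$ and $v(a_j)\neq0$. By $(ii)$, $a_j$ is not in the $w^{*}$-closure of $[Z]$. So some $x\in X$ vanishes on $[Z]$ and satisfies $\langle a_j,x\rangle=v(a_j)$. This point represents $v$.

$[(iii)\Longrightarrow(i)]$ We may assume that $f(0)<+\infty$. A basis $D$ of $E$ identifies $E^{\#}$ with $\R^{D}$, whose dual is $E$. Thus Theorem \ref{main} applies to the robust sum $\widehat f(v):=\sum_{i\in I}g_i(v(a_i))$ on $E^{\#}$, for which the dual problems are unchanged. It remains to show that $f^{*}=\widehat f^{\,*}$ on $E$. The inequality $f^{*}\le\widehat f^{\,*}$ is clear.

Let $v\in\dom\widehat f$. After changing signs, $v\in C(A)$. By $(iii)$ and Lemma \ref{extreme}, we can apply Lemma \ref{choquet} with $Y=K=X$ and $\pi x=(\langle a_i,x\rangle)_{i\in I}$. We obtain points $z^k\in X$ that satisfy \eqref{conf} with $w_i=v(a_i)$. Lemma \ref{dct} is valid in any space, so for $x^{*}\in E$,
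\[
f^{*}(x^{*})\ge\lim_k\bigl(\langle x^{*},z^k\rangle-f(z^k)\bigr)=v(x^{*})-\widehat f(v).
\]
Taking the supremum over $v$ completes the proof.
\end{proof}

\section{Duality for infinite networks with gains and related problems}

Let $N=(n_{rj})_{r\in R,\,j\in D}$ be a countable real matrix with finitely many non-zero entries in each row. Let $A_N$ be the family in $\R^{(D)}$ formed by the rows of $N$ and the unit vectors $e_j$. We index it by the disjoint union of $R$ and $D$.

\begin{lemma}\label{gain}
If each column of $N$ has at most two non-zero entries, then each pencil of $A_N$ has at most six elements.
\end{lemma}

\begin{proof}
Let $T$ be a $2$-pencil with $k\ge3$ elements modulo a finite set $Z$. Take a finite index set $J\supset T\cup Z$ that contains, with each row, all the columns in its support. The space $\{(\langle a_i,x\rangle)_{i\in J}:x\in\R^{D}\}$ is described by the equations $v_r=\sum_jn_{rj}v_j$, $r\in J\cap R$. Each unknown occurs in at most two of them.

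Set $v_i=0$ for $i\in Z$, and eliminate the remaining unknowns outside $T$ one at a time. If such an unknown occurs in exactly one equation, delete that equation. If it occurs in two, replace them by a non-trivial combination in which it cancels. After each step, every unknown still occurs in at most two equations.

The final system describes the space
\[
\{(\langle a_i,x\rangle)_{i\in T}:\ x\text{ vanishes on }[Z]\}.
\]
This space has dimension $2$, so there are at least $k-2$ non-trivial equations. Its coordinates are pairwise independent, so each non-trivial equation involves at least three unknowns. Hence $3(k-2)\le2k$, that is, $k\le6$.
\end{proof}

\begin{corollary}[Flows with gains]\label{flows}
Assume that, after deleting finitely many rows, each column of $N$ has at most two non-zero entries. Let $b\in\R^{R}$, and let $g_j\in\Gamma(\R)$, $j\in D$, be non-negative. If some solution of $Nx=b$ has finite cost, then
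\[
\inf\Bigl\{\sum_{j\in D}g_j(x_j):Nx=b\Bigr\}=\sup_{y\in\R^{(R)}}\Bigl\{\langle y,b\rangle-\sum_{j\in D}g_j^{*}\bigl((N^{\top}y)_j\bigr)\Bigr\}.
\]
In particular, for $c\ge0$,
\[
\inf\Bigl\{\sum_{j\in D}c_jx_j:Nx=b,\ x\ge0\Bigr\}=\sup\bigl\{\langle y,b\rangle:y\in\R^{(R)},\ N^{\top}y\le c\bigr\}
\]
whenever the left-hand side is finite.
\end{corollary}

\begin{proof}
By Lemmas \ref{gain} and \ref{ext}, $A_N$ has no asymptotic pencil. Apply Theorem \ref{main}$(a)$ at $x^{*}=0$, attaching $g_j$ to $e_j$ and the indicator function of $\{b_r\}$ to the row $r$. If the multipliers of the rows are written $-y_r$, the dual constraint forces the multiplier of $e_j$ to be $(N^{\top}y)_j$. Each column outside the finite support of $N^{\top}y$ contributes $-g_j^{*}(0)\ge0$. So the supremum over $J$ gives the series in the statement. For the last assertion take $g_j(t)=c_jt$ for $t\ge0$, and $g_j(t)=+\infty$ otherwise.
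\end{proof}

\begin{example}
In Corollary \ref{flows}, ``two'' cannot be replaced by ``three''. Indeed, each variable of \eqref{ex3} occurs in at most three equations. Modulo the rows $e_n-2e_{n+1}+e_{n+2}$ we have $e_n\equiv e_1+(n-1)(e_2-e_1)$, so the vectors $e_n$, $n\ge1$, form an infinite pencil.
\end{example}

\begin{corollary}[Bounded subdeterminants]\label{delta}
Let the $a_i$ be the rows of a countable row-finite integer matrix whose finite square submatrices have determinants of absolute value at most $\Delta\in\N$. Then $A$ is gap-free, and it remains so after adding finitely many arbitrary vectors. In particular, for $p>1$, each proper robust sum of the functions $\max\{\langle a_i,x\rangle-b_i,0\}^{p}$ has stable zero duality gap.
\end{corollary}

\begin{proof}
Let $T$ be a finite $2$-pencil modulo a finite set $Z$, and let $t,t'\in T$ be distinct. We may assume that $(a_l)_{l\in Z}$ is independent. Choose $|Z|+2$ coordinates such that the projection onto them is injective on $[Z\cup T]$. Let $\delta(i,j)$ be the determinant, in these coordinates, of the rows $(a_l)_{l\in Z},a_i,a_j$. The numbers $\delta(i,t)$ and $\delta(i,t')$ are linear coordinates of the class of $a_i$ in the plane $[Z\cup T]/[Z]$, so they determine $i\in T$. Hence $|T|\le(2\Delta+1)^2$. Now apply Lemma \ref{ext} and Theorem \ref{main}.
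\end{proof}

With $\Delta=1$, Corollary \ref{delta} settles the second example of the introduction on every countable digraph, locally finite or not.

\begin{example}
In Corollary \ref{delta} let $D=\N$ and $\Delta\ge1$. Add the unit vectors to $A$, which preserves the bound $\Delta$. Let $v$ be an elementary form, scaled so that $v(e_j)=1$ for some $j$. For each $k$, the vector $e_k-v(e_k)e_j$ is a combination of independent members of $A$ that lie in $\ker v$. By Cramer's rule, $|v(e_k)|\le\Delta$. So the elementary forms are bounded sequences, and statement $(iii)$ of Theorem \ref{frechet} holds in each discounted space
\[
X=\Bigl\{x\in\R^{\N}:\sum_{k}\beta^{k}|x_k|^{p}<+\infty\Bigr\},\qquad 0<\beta<1,\quad 1\le p<\infty .
\]
The conclusions of Theorem \ref{main} are therefore valid in these Banach spaces for all finitely supported $x^{*}$.
\end{example}

\end{document}
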